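\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\aw}{\operatorname{aw}}
\newcommand{\lw}{\operatorname{lw}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lopt}{L_{\rm opt}}
\newcommand{\Lsel}{L_{\rm sel}}

\title{Optimal-Direction Layer Counts for Ellipsoid--Slabs after Babai
Failure: The Plane and Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

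\begin{document}
\maketitle

\begin{abstract}
A rational ellipsoid is cut by a closed slab, a given lattice basis is
LLL-reduced with $\delta=3/4$ in the metric of Liu's inner ellipsoid, and the
Babai point misses that ellipsoid. Liu determined how many levels of the
functional selected by the reduction can then contain feasible lattice
points: four in the plane, and $\lceil\sqrt{8(2^d-1)}\rceil$ in dimension
$d\ge3$. This paper replaces the selected functional by the best one. In the
plane the worst case does not improve: an explicit rational instance occupies
at least four levels in every direction. As $d\to\infty$, the worst case is
$(1+o(1))\,2^{(d+7)/4}\sqrt{\gamma_d}$, where $\gamma_d$ is Hermite's
constant. The lower bound comes from a theorem on reduced bases. In large
dimension, every lattice of determinant one whose primal and dual minima are
at least $2^{-cd}$ has an LLL-reduced basis with the worst-case Gram--Schmidt
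profile, up to exponentially small relative error.
\end{abstract}

\section{Introduction}

The arithmetic width of a convex body is the least number of values that a
nonzero integer functional takes on its lattice points \cite{DMO}. It is the
least number of feasible subproblems left by one branching on parallel
lattice hyperplanes. Algorithms of Lenstra type do not compute this minimum.
They inscribe an ellipsoid, reduce the lattice basis, and test the Babai
point; if the test fails, they branch on the last reduced coordinate
\cite{LLL,Lenstra,Babai}.

For an ellipsoid cut by a slab, with $\delta=3/4$ and a fixed rule for the
inner ellipsoid, Liu found the largest number $\Lsel(d)$ of occupied levels
of that coordinate after a failed test \cite{Liu1,Liu2}:
\begin{equation}
 \Lsel(2)=4,\qquad
 \Lsel(d)=\Bigl\lceil\sqrt{8(2^d-1)}\Bigr\rceil\quad(d\ge3).
 \label{eq:liu}
\end{equation}
These constants are sharp for the selected direction, but their sharpness
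says nothing about other directions. The five feasible lattice points of the
extremal example in \cite{Liu1} lie on just two parallel lines.

Let $\Lopt(d)$ be the largest arithmetic width over the same class of
instances. It is the limit of any improvement of \eqref{eq:liu} through a
different choice of functional. The main results are
\[
 \Lopt(2)=4,\qquad
 \Lopt(d)=\Bigl(1+O\Bigl(\frac{\log d}{d}\Bigr)\Bigr)
 2^{(d+7)/4}\sqrt{\gamma_d}\quad(d\to\infty).
\]
Thus no choice of direction improves the four-layer theorem. In large
dimension the order falls from $2^{d/2}$ to $\sqrt d\,2^{d/4}$ and no
further.

The upper bound follows from Hermite's inequality for a chain of dual
sublattices. Matching it requires a lattice whose dual is almost a densest
packing and which nevertheless has an almost worst possible reduced basis.
Densest packings are unknown in large dimension, so the basis is constructed
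inside an arbitrary lattice of determinant one without exponentially short
primal or dual vectors. A unimodular change of basis prescribes a sublattice
and a quotient of nearly half the dimension, and one scalar parameter adjusts
the two remaining Lov\'asz conditions. The planar example is separate: it
fits a lattice triangle of area $7/2$ into a nearly parabolic cap.

\section{Setting and notation}
\label{sec:setting}

Vector norms are Euclidean, matrix norms are operator norms, and
$u_1,u_2,\ldots$ are the coordinate vectors. Bases are written as columns.
For a basis $b_1,\ldots,b_d$, write $b_i=b_i^*+\sum_{j<i}\mu_{ij}b_j^*$ for
the Gram--Schmidt decomposition and put $\beta_i=\|b_i^*\|^2$. The basis is
\emph{$\delta$-reduced} if
\begin{equation}
 |\mu_{ij}|\le\tfrac12\quad(j<i),\qquad
 \beta_{i+1}\ge(\delta-\mu_{i+1,i}^2)\beta_i\quad(i<d).
 \label{eq:reduced}
\end{equation}
The second group consists of the Lov\'asz inequalities.

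An instance $I$ consists of a rational quadratic polynomial $F$ on $\R^d$
with positive-definite quadratic part and negative minimum, a slab
$A_0\le q_1\le B_0$ with integer ends, and a coset $q_0+K\Z^d$ with $q_0,K$
integral and $\det K\ne0$. The slab is clamped to the first and last integer
values of $q_1$ in it that meet $\{F\le0\}$, and these values must be
distinct. In coordinates where $\{F\le0\}$ is the unit ball and the clamped
slab is $|x-m|\le h$, the inner ellipsoid of \cite{Liu1,Liu2} has centre
$(m,0)$, semi-axis $h$ along $x$, and all other semi-axes
$\frac12\sqrt{1-m^2}$.

By \cite[Section~2 and Lemma~2.1]{Liu2}, an affine map takes the inner
ellipsoid to the unit ball $\mathbb B$ and the clamped body to
\[
 \cC(\lambda,\rho)=\{(X,Y)\in\R\times\R^{d-1}:
 |X|\le1,\ \|Y\|^2\le4(1-\lambda X)(1+\rho X)\}
\]
for some $0<\rho\le\lambda\le1$, and
\begin{equation}
 \mathbb B\subseteq\cC(\lambda,\rho),\qquad
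 \operatorname{diam}\cC(\lambda,\rho)<4\sqrt2.
 \label{eq:cap}
\end{equation}
The coset becomes $t+\cL$, and the columns of $K$ become a basis of $\cL$.
The LLL algorithm with $\delta=3/4$ is applied to this basis. The Babai point
is the point $\sum_i\theta_ib_i^*$ of $t+\cL$ with all
$\theta_i\in(-\frac12,\frac12]$, computed from the output basis. The instance
is \emph{admissible} if this point has norm greater than one. In that case
\begin{equation}
 \beta_{i+1}\ge\tfrac12\beta_i,\qquad \beta_1+\cdots+\beta_d>4.
 \label{eq:failure}
\end{equation}

\begin{definition}
For a convex body $\cC$ and a lattice $\cL$ with dual $\cL^*$, put
\begin{align*}
 \aw(\cC,t+\cL)&=\min_{w\in\cL^*\setminus\{0\}}
 \bigl|\{\langle w,z\rangle:z\in\cC\cap(t+\cL)\}\bigr|,\\
 \lw(\cC,\cL)&=\min_{w\in\cL^*\setminus\{0\}}\
 \max_{z,z'\in\cC}\langle w,z-z'\rangle.
\end{align*}
Write $\aw(I)$ for the first quantity in the normal form of $I$. Set
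$\Lopt(d)=\sup_I\aw(I)$, where $I$ ranges over admissible instances in
dimension $d$.
\end{definition}

Clearly $\Lopt(d)\le\Lsel(d)$. Examples can be designed in normal form by the
following variant of \cite[Lemma~3.2]{Liu2}.

\begin{lemma}[Realization]
\label{lem:realization}
Let $B$ be a rational basis satisfying every inequality in
\eqref{eq:reduced} strictly for $\delta=3/4$. Let $t=\sum_i\theta_ib_i^*$ be
rational, with all $|\theta_i|<1/2$ and $\|t\|>1$, and let $\rho\in(0,1]$ be
rational. Then $(\cC(1,\rho),t+B\Z^d)$ is the normal form of an admissible
instance.
\end{lemma}

\begin{proof}
Choose a positive integer $n$ such that $K=nB$ and $q_0=nt$ are integral.
Take the slab $|q_1|\le n$ and
\begin{equation}
 F(q)=q_2^2+\cdots+q_d^2-4(n-q_1)(n+\rho q_1).
 \label{eq:F}
\end{equation}
The projection of $\{F\le0\}$ to the first axis is $[-n/\rho,n]$, so clamping
changes nothing. The section $q_1=0$ is a ball of radius $2n$. Hence the
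inner ellipsoid is $n\mathbb B$, and $q\mapsto q/n$ gives the normal form.
Reduction leaves $B$ unchanged, and the Babai point is $t$.
\end{proof}

Let $\lambda_1(\Lambda)$ be the least norm of a nonzero vector of $\Lambda$.
Hermite's constant $\gamma_d$ is the maximum of $\lambda_1^2$ over lattices
of determinant one in $\R^d$. It satisfies $1\le\gamma_d\le d$ and
$\gamma_d=\Theta(d)$ \cite{CS}. An orthogonal sum of an optimal
$n$-dimensional lattice, scaled to minimum one, with $\Z^{d-n}$ shows that
$\gamma_d\ge\gamma_n^{n/d}$. Therefore
\begin{equation}
 \gamma_n\le d^{(d-n)/d}\gamma_d\qquad(1\le n\le d).
 \label{eq:hermite}
\end{equation}
Fix a lattice $\Gamma_d$ of determinant one attaining $\gamma_d$. Its minimal
vectors span $\R^d$; otherwise a slight contraction orthogonal to their span
would lower the determinant and keep the minimum. Every nonzero dual vector
thus has a nonzero integer product with some minimal vector, and
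\begin{equation}
 \lambda_1(\Gamma_d)=\sqrt{\gamma_d},\qquad
 \lambda_1(\Gamma_d^*)\ge d^{-1/2}.
 \label{eq:densest}
\end{equation}

Finally, Seysen's theorem \cite{Seysen} gives numbers
$\sigma_d=\exp(O(\log^2d))$ such that every lattice of rank at most $d$ has a
basis $(v_i)$, with dual basis $(v_i^\vee)$, satisfying
$\|v_i\|\,\|v_i^\vee\|\le\sigma_d$ for all $i$. For this basis,
\begin{equation}
 \|v_i\|\le\frac{\sigma_d}{\lambda_1(\Lambda^*)},\qquad
 \|v_i^\vee\|\le\frac{\sigma_d}{\lambda_1(\Lambda)}.
 \label{eq:seysen}
\end{equation}

\section{From Babai failure to a short dual vector}

\begin{proposition}[Dual minimum]
\label{prop:upper}
If a lattice $\cL\subset\R^d$ has a basis satisfying \eqref{eq:failure},
then, as $d\to\infty$,
\[
 \lambda_1(\cL^*)\le(1+O(1/d))\,2^{(d-3)/4}\sqrt{\gamma_d}.
\]
\end{proposition}

\begin{proof}
Put
\[
 g=\frac{\gamma_d\,2^{(d+1)/2}}{\lambda_1(\cL^*)^2},\qquad
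 x_i=\frac{2^i\beta_i}{g}.
\]
The sequence $(x_i)$ is nondecreasing and $g\sum_i2^{-i}x_i>4$. It suffices
to prove
\begin{equation}
 \sum_i2^{-i}x_i\le1+O(1/d).
 \label{eq:sum}
\end{equation}

The dual vectors orthogonal to $b_1,\ldots,b_{m-1}$ form a lattice of rank
$n=d-m+1$ and determinant $\prod_{i\ge m}\beta_i^{-1/2}$. Thus
$\lambda_1(\cL^*)^2\le\gamma_n\prod_{i\ge m}\beta_i^{-1/n}$. For $d$ so large
that $\sqrt2\,d^{1/d}\le3/2$, inequality \eqref{eq:hermite} gives
\begin{equation}
 (x_m\cdots x_d)^{1/n}\le\frac{\gamma_n}{\gamma_d}\,2^{(m-1)/2}
 \le\Bigl(\frac32\Bigr)^{m-1}\qquad(1\le m\le d).
 \label{eq:means}
\end{equation}
In particular $x_i\le(3/2)^{i-1}$, so the indices $i>d/2$ contribute
$O((3/4)^{d/2})$ to \eqref{eq:sum}.

Now let $m$ be the first index with $x_m\ge\frac12(3/2)^{m-1}$, and put
$m=d+1$ if there is none. Then
\[
 \sum_{i<m}2^{-i}x_i\le\frac14\sum_{i<m}\Bigl(\frac34\Bigr)^{i-1}
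 =1-\Bigl(\frac34\Bigr)^{m-1}.
\]
For $m\le i\le d/2$, put $y_i=x_i/(3/2)^{m-1}$. Monotonicity and
\eqref{eq:means} give $2^{-(i-m)}y_i^{d-i+1}\le1$, whence
$y_i\le4^{(i-m)/d}$. Summing a geometric series,
\[
 \sum_{m\le i\le d/2}2^{-i}x_i
 \le\frac{(3/4)^{m-1}}{2-4^{1/d}}
 =\Bigl(\frac34\Bigr)^{m-1}(1+O(1/d)).
\]
The three ranges together prove \eqref{eq:sum}.
\end{proof}

\section{From lattice width to occupied levels}

A lower bound on arithmetic width must also cover long functionals, for which
most levels may be empty. The next lemma treats long and short functionals
separately.

\begin{lemma}[Level counting]
\label{lem:counting}
Let $\cC\supseteq\mathbb B$ be a convex body, and let $\cL$ have a basis
$v_1,\ldots,v_d$ with all $\|v_i\|\le\ell$. If $H$ is a positive integer and
$\eta:=(d+2H)\ell\le1/2$, then for every $t$,
\[
 \aw(\cC,t+\cL)\ge
 \min\Bigl\{\frac{H}{2\ell},\ (1-\eta)\lw(\cC,\cL)-1\Bigr\}.
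\]
\end{lemma}

\begin{proof}
It is enough to consider primitive $w\in\cL^*$. After reordering and a sign
change, assume $a:=\langle w,v_1\rangle=\max_i|\langle w,v_i\rangle|$. The
integers $\langle w,v_i\rangle$ generate $\Z/a\Z$. Consider the residues of
$w$ on sums of at most $j$ basis vectors, with repetition allowed. This set
grows strictly with $j$ until it is the whole group, so it has at least
$\min\{j+1,a\}$ elements.

Suppose $a\ge H$. Rounding coordinates gives $z_0\in t+\cL$ with
$\|z_0\|\le d\ell/2$. Choose $H$ sums $p_1,\ldots,p_H$, each of fewer than
$H$ basis vectors, with distinct residues. The points
\[
 z_0+p_i+jv_1,\qquad 1\le i\le H,\quad j\in\Z,\quad0\le j\le\frac1{2\ell},
\]
have norm at most $\eta/2+1/2<1$ and distinct values of $w$. There are more
than $H/(2\ell)$ of them.

Suppose $a<H$. Let $y\in(1-\eta)\cC$ satisfy $\langle w,y-t\rangle\in\Z$.
Rounding coordinates gives $z\in t+\cL$ with $\|z-y\|\le d\ell/2$ and
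$|\langle w,z-y\rangle|\le da/2$. Add fewer than $a$ basis vectors to $z$ so
that $\langle w,z-y\rangle$ becomes a multiple of $a$. Its absolute value is
then at most $a(d/2+a)$, and at most $d/2+a$ copies of $\pm v_1$ make it
zero. The resulting point is within $(d+2a)\ell\le\eta$ of $y$, so it lies in
$(1-\eta)\cC+\eta\mathbb B\subseteq\cC$. Every level meeting $(1-\eta)\cC$ is
therefore occupied, and there are at least $(1-\eta)\lw(\cC,\cL)-1$ such
levels.
\end{proof}

\section{Critical bases and cyclic shifts}

Fix $\kappa\in[5/4,4]$. All estimates in this section and the next are
uniform in $\kappa$. A basis of $\R^n$ is \emph{$\varepsilon$-critical} if
\[
 \bigl|\kappa^{-(n+1-2i)/4}\|b_i^*\|-1\bigr|\le\varepsilon\quad(i\le n),
 \qquad
 \dist(\mu_{i+1,i},\tfrac12+\Z)\le\varepsilon\quad(i<n).
\]
Below, \emph{triangular} means upper triangular with positive diagonal. A
triangular basis $R$ has $\|b_i^*\|=R_{ii}$ and
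$\mu_{i+1,i}=R_{i,i+1}/R_{ii}$.

\begin{lemma}[Stability]
\label{lem:stability}
Let $\varepsilon\le1/2$. If $R$ is triangular and $\varepsilon$-critical, and
the singular values of $D$ lie in $[1-\varepsilon,1+\varepsilon]$, then $DR$
is $O(\sqrt\varepsilon)$-critical, with an absolute implied constant.
\end{lemma}

\begin{proof}
After an orthogonal map, $D$ is triangular. Its diagonal entries are
eigenvalues and lie in $[1-\varepsilon,1+\varepsilon]$. Its columns have norm
at most $1+\varepsilon$, so $|D_{i,i+1}|\le2\sqrt\varepsilon$. The diagonal
of $DR$ is $(D_{ii}R_{ii})$, and $\mu_{i+1,i}$ changes by
$D_{i,i+1}R_{i+1,i+1}/(D_{ii}R_{ii})=O(\sqrt\varepsilon)$.
\end{proof}

The next proof adapts the random bases of Ajtai \cite{Ajtai} and of Hanrot
and Stehl\'e \cite{HS}.

\begin{lemma}[A critical lattice without short vectors]
\label{lem:seed}
For every $k$ there is a triangular $0$-critical basis $R$ of $\R^k$ such
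that $R\Z^k$ and its dual both have minimum at least $1/12$.
\end{lemma}

\begin{proof}
Put $r_i=\kappa^{(k+1-2i)/4}$ and $\varepsilon=1/12$. Let $R=\diag(r_i)G$,
where $G$ is unit upper triangular, $G_{i,i+1}=1/2$, and the entries $G_{ij}$
with $j\ge i+2$ are independent and uniform on $[0,1)$.

Count the vectors $x\in\Z^k$ with $\|Rx\|_\infty\le\varepsilon$ whose last
nonzero coordinate is $x_j$. There are none unless $r_j\le\varepsilon$, which
forces $j\ge2$. There are at most $2\varepsilon/r_j$ choices for $x_j$. Since
$r_{j-1}\le2\varepsilon$, there are then at most
$2\varepsilon/r_{j-1}+1\le4\varepsilon/r_{j-1}$ choices for $x_{j-1}$. Expose
the rows $i=j-2,\ldots,1$ in turn. The term $G_{ij}x_j$ is uniform modulo
one, so each partial vector has on average $2\varepsilon/r_i$ extensions
$x_i$. As $r_1\cdots r_j\ge1$, the expected count is at most
$2(2\varepsilon)^j$. The sum over $j$ is at most $2/5$.

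A dual vector is a vector $z$ with
$r_jz_j+\sum_{l<j}r_lz_lG_{lj}\in\Z$ for every $j$. Count those with
$\|z\|_\infty\le\varepsilon$ whose first nonzero coordinate is $z_i$. Now
$r_iz_i$ is a nonzero integer. Hence $\varepsilon r_i\ge1$, and there are at
most $2\varepsilon r_i$ choices for $z_i$ and $4\varepsilon r_{i+1}$ choices
for $z_{i+1}$. Exposing the columns $j=i+2,\ldots,k$ gives on average
$2\varepsilon r_j$ choices for $z_j$. As $r_i\cdots r_k\le1$, the total
expectation is again at most $2/5$. With probability at least $1/5$, both
counts vanish.
\end{proof}

Let $\Pi$ be the cyclic shift of $\R^k$, so that $\Pi u_j=u_{j+1}$ with
indices modulo $k$.

\begin{lemma}[Prescribing a shape by a conjugate of the shift]
\label{lem:shift}
Let $A,P$ be invertible $k\times k$ matrices with $|\det P|=1$ and
$\|A^{\pm1}\|,\|P^{\pm1}\|\le h$. Put $\Delta=|\det A|^{1/k}$. There are an
orthogonal $O$ and an invertible $S$ such that
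\[
 AS\Pi S^{-1}=\Delta OP,\qquad \|S^{\pm1}\|\le h^4.
\]
The same statement holds with $\Pi^{-1}$ in place of $\Pi$.
\end{lemma}

\begin{proof}
The singular values of $C=\Delta PA^{-1}$ lie in $[h^{-3},h^3]$ and have
product one. List them as $a_1,\ldots,a_k$, taking next a value at most one
whenever the current product is at least one, and a value at least one
otherwise. All partial products $p_j=a_1\cdots a_j$ then lie in
$[h^{-3},h^3]$, and $p_0=p_k=1$.

Write $C=O'\diag(a_j)O''$ with $O',O''$ orthogonal, and put
$S_0=\diag(p_0,\ldots,p_{k-1})$. Then $\Pi\diag(a_j)=S_0\Pi S_0^{-1}$. The
matrices
\[
 O=(O'')^T\Pi(O')^T,\qquad S=A^{-1}(O'')^TS_0
\]
satisfy $AS\Pi S^{-1}=OCA=\Delta OP$ and the norm bound. Reversing the
coordinates conjugates $\Pi$ to $\Pi^{-1}$, which gives the last assertion.
\end{proof}

\section{Worst-case reduced bases of a prescribed lattice}

Put $N=2^{cd}$, where $c>0$ is a small absolute constant, and let $d$ be so
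large that $N\ge12d\sigma_d$. A number or matrix is \emph{moderate} if its
norm is at most $N^{O(1)}$. A square matrix is \emph{well conditioned} if it
and its inverse are moderate. Every exponent $O(1)$ is absolute and does not
depend on $c$; the value of $c$ is fixed in the proof of
Proposition~\ref{prop:critical}.

Write $d=2k+m$ with $m\in\{1,2\}$. Matrices of order $d$ are divided into
blocks of sizes $k,m,k$. Let $R_0$ be the triangular $0$-critical matrix of
order $m$ given by
\[
 R_0=(1)\quad\text{or}\quad
 R_0=\begin{pmatrix}\kappa^{1/4}&\kappa^{1/4}/2\\0&\kappa^{-1/4}\end{pmatrix}.
\]
In the next two statements, $\Lambda\subset\R^d$ is any lattice with
\begin{equation}
 \det\Lambda=1,\qquad
 \lambda_1(\Lambda)\ge1/N,\qquad \lambda_1(\Lambda^*)\ge1/N.
 \label{eq:hypothesis}
\end{equation}

\begin{lemma}[Middle block]
\label{lem:middle}
After an orthogonal map, $\Lambda$ has a well-conditioned triangular basis
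\begin{equation}
 A=\begin{pmatrix}A_1&A_{12}&A_{13}\\0&A_2&A_{23}\\0&0&A_3\end{pmatrix},
 \qquad \|A_2-R_0\|=O(N^{-10}).
 \label{eq:blocks}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:seysen}, $\Lambda$ has a well-conditioned basis
$(B_1,B_2,B_3)$. Add to $B_2$ a sufficiently large moderate integer multiple
of the first $m$ columns of $B_1$. The basis stays well conditioned, and now
$B_2^TB_2\succeq R_0^TR_0$.

Choose orthonormal coordinates $\R^m\oplus\R^k$ on the span of $B_2$ and
$B_1$ in which
\[
 B_2=\binom{C}{0},\qquad B_1=\binom{C'}{C''}.
\]
The matrices $C,C''$ are well conditioned, and
$C(R_0^TR_0)^{-1}C^T\succeq I$. Since $k\ge m$, there is a moderate
$m\times k$ matrix $Q$ with
\[
 I+QQ^T=C(R_0^TR_0)^{-1}C^T.
\]
The squared distance from $(x,0)$ to the graph
$\mathcal V=\{(Qy,y):y\in\R^k\}$ is $x^T(I+QQ^T)^{-1}x$. The projection of
$B_2$ orthogonal to $\mathcal V$ therefore has Gram matrix $R_0^TR_0$.
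Moreover, $\mathcal V$ is spanned by $B_1+B_2Z$, where $Z=C^{-1}(QC''-C')$ is
moderate. The least singular value of $B_1+B_2Z$ is at least that of $C''$.

For a positive integer $n$, round $nZ$ entrywise to an integer matrix $Z_n$
and put
\[
 B_1'=nB_1+B_2Z_n+B_3.
\]
Then $(B_1',B_2,B_1)$ is a basis of $\Lambda$, and
$\|B_1'/n-(B_1+B_2Z)\|\le N^{O(1)}/n$. The orthogonal projections onto the
span of $B_1'$ and onto $\mathcal V$ consequently differ by at most
$N^{O(1)}/n$. Take $n$ of the order of a sufficiently large fixed power of
$N$. The new basis is well conditioned, and its triangular form satisfies
$\|A_2^TA_2-R_0^TR_0\|\le N^{-10}$. Since $m\le2$ and $R_0^{\pm1}$ is
bounded, \eqref{eq:blocks} follows.
\end{proof}

\begin{proposition}[Outer blocks]
\label{prop:critical}
If $c$ is sufficiently small and $d$ is sufficiently large, then $\Lambda$
has an $O(N^{-5})$-critical basis.
\end{proposition}

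\begin{proof}
Take $R$ from Lemma~\ref{lem:seed}. By \eqref{eq:seysen}, $R=PU_0$ with $P$
well conditioned and $U_0$ unimodular. Put
\[
 T=\kappa^{(d-k)/4}\ge(5/4)^{d/8}.
\]
The diagonals of $TR$, $R_0$, and $R/T$, in this order, form the required
sequence $\kappa^{(d+1-2i)/4}$. In particular,
\begin{equation}
 TR_{kk}=\nu,\qquad R_{11}/T=1/\nu,\qquad \nu:=\kappa^{(m+1)/4}.
 \label{eq:ends}
\end{equation}
The aim is to obtain these diagonal blocks approximately, with the two
coefficients $\mu_{k+1,k}$ and $\mu_{k+m+1,k+m}$ close to half-integers.

Start from \eqref{eq:blocks} and put $\Delta_i=(\det A_i)^{1/k}$ for
$i=1,3$. Since $\det A=1$,
\[
 \Delta:=\Delta_1\Delta_3=1+O(N^{-10}).
\]
Lemma~\ref{lem:shift} gives orthogonal $O_1,O_3$ and well-conditioned
$S_1,S_3$ with
\begin{equation}
 A_1S_1\Pi S_1^{-1}=\Delta_1O_1P,\qquad
 A_3S_3\Pi^{-1}S_3^{-1}=\Delta_3O_3P.
 \label{eq:shapes}
\end{equation}
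These choices do not involve the off-diagonal blocks of $A$.

\medskip\noindent\emph{The scalar parameter.}
Define
\[
 x=\frac{u_k^TO_1^TA_{12}u_1}{\nu},\qquad
 y=\frac{\Delta\,u_m^TA_{23}A_3^{-1}O_3u_1}{\nu\,(A_2)_{mm}}.
\]
Adding column $i\le k$ of $A$ to column $k+1$ changes $x$ by
$u_k^TO_1^TA_1u_i/\nu$ and leaves $y$ fixed. Adding column $k+m$ to column
$k+m+i$ changes $y$ by $\Delta u_i^TA_3^{-1}O_3u_1/\nu$ and leaves $x$ fixed.
Neither operation changes a diagonal block. Since $A_1,A_3$ are well
conditioned, in each case some $i$ gives an increment of absolute value
between $N^{-O(1)}$ and $N^{O(1)}$. A moderate multiple of one operation of
each kind therefore keeps $A$ well conditioned and achieves
\[
 |x|\ge N^{10},\qquad |y|\ge N^{10}|x|.
\]
Choose $s_0\in[1,1+1/|x|]$ with $s_0x\in\frac12+\Z$, and then
$s\in[s_0,s_0+1/|y|]$ with $sy\in\frac12+\Z$. Thus
\begin{equation}
 s=1+O(N^{-10}),\qquad \dist(sx,\tfrac12+\Z)\le N^{-10},\qquad
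 sy\in\tfrac12+\Z.
 \label{eq:tuning}
\end{equation}

\medskip\noindent\emph{The change of basis.}
Put $\tau=T/(s\Delta_1)$. Let $W_1$ and $W_2$ be the entrywise integer
roundings of $\sqrt\tau\,S_1S_3^{-1}$ and $\sqrt\tau\,S_3\Pi S_1^{-1}$. Call
a number or matrix \emph{small} if its norm is at most $N^{O(1)}T^{-1/2}$.
Only a fixed number of such bounds occurs below. Fix $c$ so that each of them
is at most $N^{-10}$. Then
\begin{equation}
 W_1W_2/\tau=S_1\Pi S_1^{-1}+\text{small},\qquad
 W_2W_1/\tau=S_3\Pi S_3^{-1}+\text{small}.
 \label{eq:products}
\end{equation}
The matrix
\[
 U=\begin{pmatrix}I&0&W_1\\0&I&0\\0&0&I\end{pmatrix}
   \begin{pmatrix}I&0&0\\0&I&0\\W_2&0&I\end{pmatrix}
\]
is unimodular. With
\[
 V=A_1W_1+A_{13},\qquad \Phi=A_1+VW_2,\qquad \Psi=I+W_2A_1^{-1}V,
\]
multiplication gives
\[
 AU=\begin{pmatrix}\Phi&A_{12}&V\\A_{23}W_2&A_2&A_{23}\\
 A_3W_2&0&A_3\end{pmatrix}.
\]
By \eqref{eq:products}, $\Phi/\tau$ and $\Psi/\tau$ are small perturbations
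of the well-conditioned matrices $A_1S_1\Pi S_1^{-1}$ and $S_3\Pi S_3^{-1}$.
They are invertible, and \eqref{eq:shapes} gives small $E_1,E_3$ with
\begin{equation}
 \Phi=\frac Ts(I+E_1)O_1P,\qquad
 A_3\Psi^{-1}=\frac{s\Delta}T(I+E_3)O_3P.
 \label{eq:outer}
\end{equation}

The matrix $J=W_2\Phi^{-1}$ is small. Since $V\Psi=\Phi A_1^{-1}V$, one has
$JV\Psi=\Psi-I$, that is, $I-JV=\Psi^{-1}$. Subtract $A_{23}J$ times the
first block row of $AU$ from the second, and $A_3J$ times the first from the
third. This is left multiplication by the identity plus a small matrix. It
clears the blocks below $\Phi$ and leaves the lower right corner
\[
 \begin{pmatrix}A_2-A_{23}JA_{12}&A_{23}\\-A_3JA_{12}&A_3\end{pmatrix}
 \begin{pmatrix}I&0\\0&\Psi^{-1}\end{pmatrix}.
\]
The first factor is a small perturbation of the lower right corner of $A$,
which is well conditioned. Hence, for a small $E$,
\[
 AU=(I+E)\begin{pmatrix}\Phi&A_{12}&V\\0&A_2&A_{23}\Psi^{-1}\\
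 0&0&A_3\Psi^{-1}\end{pmatrix}.
\]
By \eqref{eq:outer}, the basis $AU\diag(U_0,I,U_0)$ of $\Lambda$ equals
$D\widehat R$, where
\[
 D=(I+E)\diag\bigl((I+E_1)O_1,\ I,\ (I+E_3)O_3\bigr)
\]
has singular values $1+O(N^{-10})$, and
\[
 \widehat R=\begin{pmatrix}
 \frac TsR&O_1^T(I+E_1)^{-1}A_{12}&*\\[2pt]
 0&A_2&\frac{s\Delta}TA_{23}A_3^{-1}(I+E_3)O_3R\\[2pt]
 0&0&\frac{s\Delta}TR
 \end{pmatrix}.
\]
This identity is exact, so no bound on $U_0$ or on the starred block is
needed.

\medskip\noindent\emph{Criticality.}
The matrix $\widehat R$ is triangular. Its diagonal is the required one up to
factors $1+O(N^{-10})$. Inside each diagonal block, the coefficients
$\mu_{i+1,i}$ are within $O(N^{-10})$ of $\frac12+\Z$. By \eqref{eq:ends} and
$Ru_1=R_{11}u_1$, the other two are
\[
 \mu_{k+1,k}=sx+\text{small},\qquad
 \mu_{k+m+1,k+m}=sy+\text{small}.
\]
Now \eqref{eq:tuning} shows that $\widehat R$ is $O(N^{-10})$-critical, and
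Lemma~\ref{lem:stability} applies to $D\widehat R$.
\end{proof}

\begin{theorem}[Worst-case reduced basis]
\label{thm:universal}
There are absolute constants $c>0$ and $d_0$ with the following property. Let
$d\ge d_0$, $\delta\in[1/2,1]$, and $\alpha=(\delta-1/4)^{-1}$. Every lattice
$\Lambda\subset\R^d$ of determinant one with
$\lambda_1(\Lambda),\lambda_1(\Lambda^*)\ge2^{-cd}$ has a $\delta$-reduced
basis, with strict Lov\'asz inequalities, such that
\[
 \bigl|\alpha^{-(d+1-2i)/4}\|b_i^*\|-1\bigr|\le2^{-cd}
 \qquad(1\le i\le d).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:critical} with $1/\kappa=\delta-1/4+N^{-3}$, so
that $\kappa\in[5/4,4]$, and size-reduce the resulting basis. Size reduction
preserves every $b_i^*$, and every $\mu_{i+1,i}$ modulo one. Hence, for large
$d$,
\[
 \frac{\beta_{i+1}}{\beta_i}+\mu_{i+1,i}^2
 \ge\frac1\kappa+\frac14-O(N^{-5})>\delta.
\]
Replacing $\kappa$ by $\alpha$ in the profile introduces a relative error
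$O(dN^{-3})$. The total error is at most $1/N$.
\end{proof}

The case $i=1$ shows that each such lattice, including $\Z^d$, nearly attains
the classical bound $\|b_1\|\le\alpha^{(d-1)/4}(\det\Lambda)^{1/d}$. The case
$i=d$ gives the asymptotic worst case of the nearest-plane decoding radius
$\frac12\min_i\|b_i^*\|$ relative to the minimum of the lattice.

\begin{corollary}[Nearest-plane radius]
\label{cor:radius}
For $\delta\in[1/2,1]$ and $d\to\infty$, the supremum over all
$\delta$-reduced bases $B$ of $\R^d$ satisfies
\[
 \sup_B\frac{\lambda_1(B\Z^d)}{\min_i\|b_i^*\|}
 =(1+O(2^{-cd}))\sqrt{\gamma_d}\,\alpha^{(d-1)/4}.
\]
\end{corollary}

\begin{proof}
As in \cite[Lemma~1]{LSL}, Hermite's inequality for $b_1,\ldots,b_i$ gives
$\lambda_1\le\sqrt{\gamma_i}\,\alpha^{(i-1)/4}\|b_i^*\|$. By
\eqref{eq:hermite}, the coefficient is largest at $i=d$ when $d$ is large.
For the lower bound, apply Theorem~\ref{thm:universal} to $\Gamma_d$, using
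\eqref{eq:densest}.
\end{proof}

\section{Optimal-direction bounds and attainment}

\begin{theorem}[Asymptotic layer count]
\label{thm:main}
For the admissible instances of Section~\ref{sec:setting}, as $d\to\infty$,
\[
 \Lopt(d)=\Bigl(1+O\Bigl(\frac{\log d}{d}\Bigr)\Bigr)
 2^{(d+7)/4}\sqrt{\gamma_d}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:cap}, every admissible instance has
$\aw(I)\le1+4\sqrt2\,\lambda_1(\cL^*)$. Proposition~\ref{prop:upper} gives
the upper bound.

For the lower bound take $\cC=\cC(1,1/d)$. This cap is narrow only along its
axis, so the dual lattice is stretched in that direction. Define $\Lambda$ by
\[
 \Lambda^*=d^{-1/d}\diag(d,1,\ldots,1)\,\Gamma_d.
\]
It has determinant one, and \eqref{eq:densest} gives
$\lambda_1(\Lambda),\lambda_1(\Lambda^*)\ge d^{-3/2}$. Take the basis of
Theorem~\ref{thm:universal} for $\delta=3/4$ and multiply it by
$\zeta=(1+1/d)2^{(3-d)/4}$. For large $d$, the resulting basis of
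$\zeta\Lambda$ satisfies
\begin{equation}
 \sum_i\beta_i\ge4(1+1/d)^2(1-2^{-cd})^2(1-2^{-d})>4.
 \label{eq:energy}
\end{equation}

Put $\omega=d^{-1/d}\sqrt{\gamma_d}/\zeta$. Every nonzero vector of
$(\zeta\Lambda)^*$ has the form $w=(d\xi,\chi)$, where $\xi\in\R$,
$\chi\in\R^{d-1}$, and $\xi^2+\|\chi\|^2\ge\omega^2$. The cap contains
$(\pm1,0)$ and every $(-1,Y)$ with $\|Y\|^2\le8(1-1/d)$. Its width along $w$
is therefore at least
\[
 \max\bigl\{2d|\xi|,\ 4\sqrt2\,\sqrt{1-1/d}\,\|\chi\|\bigr\}.
\]
If $|\xi|\ge3\omega/d$, the first term is at least $6\omega$. Otherwise
$\|\chi\|^2\ge(1-9/d^2)\omega^2$. For $d>9$ it follows that
\begin{equation}
 \lw(\cC,\zeta\Lambda)>4\sqrt2\,(1-1/d)\,\omega.
 \label{eq:width}
\end{equation}

The strict Lov\'asz inequalities, \eqref{eq:energy}, and \eqref{eq:width} are
open conditions on the basis. Shrink all coefficients $\mu_{ij}$ slightly,
and then pass to a nearby rational basis $B$. The lattice $\cL=B\Z^d$ retains
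these conditions, and all $|\mu_{ij}|<1/2$. For rational $\theta<1/2$ close
enough to $1/2$, the rational vector $t=\theta\sum_ib_i^*$ has norm greater
than one. Lemma~\ref{lem:realization} gives an admissible instance $I$ with
normal form $(\cC,t+\cL)$.

By \eqref{eq:cap} and \eqref{eq:width}, $\lambda_1(\cL^*)\ge\omega/2$. Thus
\eqref{eq:seysen} provides a basis of $\cL$ with lengths at most
$\ell=2\sigma_d/\omega$. Apply Lemma~\ref{lem:counting} with
$H=\lceil24\sigma_d\rceil$. Here $H/(2\ell)\ge6\omega$, and
$\eta\le\exp(O(\log^2d))2^{-d/4}\le1/d$ for large $d$. Consequently
\[
 \aw(I)\ge4\sqrt2\,(1-1/d)^2\omega-1
 =\frac{(1-1/d)^2}{(1+1/d)\,d^{1/d}}\,2^{(d+7)/4}\sqrt{\gamma_d}-1.
 \qedhere
\]
\end{proof}

\begin{proposition}[Four layers in every direction]
\label{prop:planar}
There is an admissible rational planar instance $I_\star$ whose feasible
lattice points cannot be covered by three parallel lines.
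\end{proposition}

\begin{proof}
Take \eqref{eq:F} with $d=2$, $n=2000$, and $\rho=1/5000$, the slab
$|q_1|\le2000$, and
\[
 K=(k_1,k_2)=\begin{pmatrix}1510&580\\69&3736\end{pmatrix},\qquad
 q_0=\binom{670}{1885}.
\]
Then
\[
 K^TK=\begin{pmatrix}2284861&1133584\\1133584&14294096\end{pmatrix},
 \qquad \det K=5601340.
\]
Thus $0<\mu_{21}<1/2$ and $\|k_2\|>\|k_1\|$, so \eqref{eq:reduced} holds
strictly. The Gram--Schmidt coordinates of $q_0$ are
\[
 \theta_1=\frac{\langle q_0,k_1\rangle}{\|k_1\|^2}=\frac{1141765}{2284861},
 \qquad
 \theta_2=\frac{\det(k_1,q_0)}{\det K}=\frac{2800120}{5601340}.
\]
Both lie in $(0,1/2)$, and $\|q_0\|^2=4002125>2000^2$. The instance is
admissible by Lemma~\ref{lem:realization}.

The following three lattice points lie in the slab and satisfy $F<0$. All
entries of the table are exact.
\[
\begin{array}{c|c|r|r}
 z&q=q_0+Kz&q_2^2&4(n-q_1)(n+\rho q_1)\\ \hline
 z_1=(-2,1)&(-1770,5483)&30063289&30154661.68\\
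 z_2=(1,-1)&(1600,-1782)&3175524&3200512\\
 z_3=(-1,-2)&(-2000,-5656)&31990336&31993600
\end{array}
\]
By convexity, the points
\[
 \frac{4z_1+2z_2+z_3}7=(-1,0),\quad
 \frac{z_1+4z_2+2z_3}7=(0,-1),\quad
 \frac{2z_1+z_2+4z_3}7=(-1,-1)
\]
are feasible too. After translation by $(1,1)$, a nonzero functional $(a,b)$
takes the values
\[
 0,\quad a,\quad2a,\quad b,\quad-b,\quad2b-a
\]
on these six points. If $a=0$, then $0,b,-b,2b$ are distinct. If $b=0$, then
$0,a,2a,-a$ are distinct. If $ab\ne0$, one of $\pm b$ has sign opposite to
$a$ and differs from $0,a,2a$. At least four values occur in every case.
\end{proof}

\begin{corollary}[Exact planar extremum]
For the admissible planar instances,
\[
 \boxed{\Lopt(2)=4}.
\]
\end{corollary}

\begin{proof}
Proposition~\ref{prop:planar} gives $\Lopt(2)\ge4$. The four-layer theorem
\cite[Theorem~7.1]{Liu1} gives $\Lopt(2)\le\Lsel(2)\le4$.
\end{proof}

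\begin{remark}[Independence of conventions]
In $I_\star$ one has $\|k_2^*\|^2>2\|k_1\|^2$. The first vector of a
$3/4$-reduced planar basis has squared norm at most $2\lambda_1^2$, so the
only such bases are $(\pm k_1,\pm k_2)$. No rounding tie occurs. The Babai
point is therefore $q_0$ for every input basis of this lattice, every tie
rule, and every $\delta\in[3/4,1]$. Even Gauss reduction followed by an
optimal choice of direction leaves four occupied layers.
\end{remark}

\section{Relation to prior work and limitations}

The model, the cap normal form, the diameter estimate, and the constants
\eqref{eq:liu} are due to Liu \cite{Liu1,Liu2}. Both papers count levels of
the selected functional only. The upper bound $\Lopt(2)\le4$ inherits the
computer-assisted certificate of \cite{Liu1}; nothing else above depends on a
machine calculation. The idea of combining Hermite's inequality with the
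decay of Gram--Schmidt norms, used in Proposition~\ref{prop:upper}, appears
in the decoding bound of Luzzi, Stehl\'e, and Ling \cite{LSL}.
Corollary~\ref{cor:radius} supplies the matching lower bound for their
argument. The second case of Lemma~\ref{lem:counting} is a quantitative form
of the absence of interior gaps in large dilates \cite{DMO}.

Particular lattices with extremal reduced bases are classical, and the term
\emph{critical} is borrowed from Schnorr \cite{Schnorr}. The closest
predecessor of Theorem~\ref{thm:universal} is the work of Kim and Venkatesh
\cite{KV}. Assuming the Riemann hypothesis, they show that most
Siegel-reduced bases of a random lattice nearly attain the worst-case bound
for the first vector. Theorem~\ref{thm:universal} is unconditional, uses the
Lov\'asz condition, and applies to every lattice satisfying
\eqref{eq:hypothesis}. It gives one bad basis, however, and does not count
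them. A statement about random lattices would not suffice for the constant in
Theorem~\ref{thm:main}, because it need not apply to $\Gamma_d$.

Rounding a large multiple of a real matrix to prescribe the shape of a
projected lattice is the method of Sloane, Vaishampayan, and Costa
\cite{SVC}, extended by Campello, Strapasson, and Costa \cite{CSC}. In fixed
dimension, Horesh and Karasik prove joint equidistribution of primitive
sublattices and their orthogonal complements \cite{HK}.
Proposition~\ref{prop:critical} needs both shapes at a prescribed scale while
the dimension grows, together with the two coefficients joining the blocks.

Theorem~\ref{thm:main} does not determine $\Lopt(d)$ for any particular
$d\ge3$. Its lower bound is an existence statement, and it uses the fact that
the input basis is part of an instance. It does not describe typical output
of the LLL algorithm. Other inner ellipsoids, exact closest-vector tests, and
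stronger reductions in large dimension are not treated.

\end{document}
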